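# On the Consistency of Multiclass Support Vector Machines with Cyclic Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass support vector machine of Crammer and Singer asks the score of the true label to exceed every other score by a margin, and penalizes the worst violation. It is not Fisher consistent for three or more classes, and the known consistent alternatives replace the maximum over labels by a sum or by an optimization over probability vectors. We determine when consistency can be obtained by changing only the values of the margins. For the 0-1 loss this is always possible: a margin matrix is consistent if and only if its rows decrease strictly along a common cyclic order of the labels. The best constant in the linear excess risk bound is the smallest gap between two entries of a row. In particular, an arbitrarily small perturbation makes the Crammer–Singer machine consistent, whereas no symmetric choice of margins does. We then classify all loss functions that admit a consistent margin matrix; they form four explicit families. Finally, prediction with a random threshold gives an excess risk bound that does not depend on the number of labels. The main argument resembles the analysis of threshold surrogates in ordinal regression.

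## 1 Introduction

A multiclass classifier usually computes one score per label and predicts a label with the highest score. The max-margin approach trains these scores by penalizing the worst violation of a set of margin requirements (Crammer and Singer, 2001). Since the penalty is a maximum over labels, it can be computed by combinatorial optimization when the labels are sequences, trees or matchings. This is the basis of the structured support vector machine (Taskar et al., 2003; Tsochantaridis et al., 2005).

The approach has a well-known statistical defect. When no label has conditional probability above one half, constant scores minimize the Crammer–Singer risk, and the most likely label is not identified (Zhang, 2004; Tewari and Bartlett, 2007; Liu, 2007). Nowak-Vila et al. (2022) asked whether the max-margin loss can be made consistent while keeping its additive and maximization structure. Their answer replaces the maximum over labels by a maximum over a polytope of probability vectors. To our knowledge, the strict form of the question has remained open, even for three classes: *can consistency be obtained while keeping both the maximum over labels and the prediction rule, so that only the margins change?*

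We settle this question for every finite loss function that vanishes exactly on correct predictions. The argument has a parallel in ordinal regression. Pedregosa et al. (2017) write the 0-1 loss on ordered labels in terms of binary threshold decisions. They analyze the resulting surrogate by summing its optimality conditions over the thresholds between the predicted label and the optimal one, a sum that telescopes to the excess risk. The 0-1 loss does not depend on the order, so an artificial order can be imposed on any set of labels. We show that margins can impose such an order, and that every consistent choice of margins must do so.

**Notation.** The label set is $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and $\Delta^k$ is the set of probability vectors on it. We write $e_y$ for the point mass at $y$ and $u_C$ for the uniform distribution on a nonempty set $C\subseteq\mathcal Y$. The bracket $[\![q]\!]$ is $1$ if the statement $q$ holds and $0$ otherwise. A *top label* of $\alpha\in\mathbb R^k$ is a label $r$ with $\alpha_r=\max_z\alpha_z$.

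### 1.1 Problem setting

Let $(X,Y)$ be a random pair with $Y\in\mathcal Y$. A *loss function* assigns a cost $\ell(y,z)$ to predicting $z$ when the truth is $y$. We assume that $\ell(y,y)=0$ and $\ell(y,z)>0$ for $z\ne y$, but we do not assume symmetry. The main example is the 0-1 loss $[\![y\ne z]\!]$.

A *margin* is any real $k\times k$ matrix $M$ with zero diagonal. It defines the surrogate loss

$$
\psi_M(y,\alpha):=\max_{z\in\mathcal Y}\{M(y,z)+\alpha_z\}-\alpha_y,\qquad \alpha\in\mathbb R^k. \tag{1}
$$

The zero diagonal is only a normalization, since adding a constant to a row of $M$ adds the same constant to $\psi_M(y,\cdot)$.

A decision function $f$ maps inputs to $\mathbb R^k$ and predicts a top label of $f(X)$. Its risk $\mathcal L(f)$ is the expected loss of this prediction, and its surrogate risk is $\mathcal A(f):=\mathbb E\,\psi_M(Y,f(X))$. The infima over measurable functions are denoted by $\mathcal L^*$ and $\mathcal A^*$.

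### 1.2 Full and conditional risk

Both risks can be minimized separately at each input. For $p\in\Delta^k$ we therefore define

$$
L(z,p):=\sum_y p_y\,\ell(y,z),\qquad A(\alpha,p):=\sum_y p_y\,\psi_M(y,\alpha),
$$

with minimal values $L^*(p)$ and $A^*(p)$. The second minimum is attained because $A(\cdot,p)$ is convex, piecewise linear and nonnegative. We call $z$ a *Bayes label at $p$* if $L(z,p)=L^*(p)$, and $\alpha$ a *minimizer at $p$* if $A(\alpha,p)=A^*(p)$.

**Definition 1 (Fisher consistency).** *The margin $M$ is consistent with respect to $\ell$ if, for every $p\in\Delta^k$, every top label of every minimizer at $p$ is a Bayes label at $p$.*

The quantitative version is an *excess risk bound with constant $\gamma>0$*:

$$
\gamma\,\big(L(r,p)-L^*(p)\big)\le A(\alpha,p)-A^*(p)\quad\text{for all } p,\ \alpha \text{ and top labels } r \text{ of } \alpha. \tag{2}
$$

This implies consistency. Taking expectations over $X$ gives $\gamma(\mathcal L(f)-\mathcal L^*)\le\mathcal A(f)-\mathcal A^*$, however ties are broken.

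We will often *restrict* the problem to a set $T$ of labels, by deleting the other rows and columns of $\ell$ and $M$.

**Lemma 2 (Restriction).** *Let $p$ be supported on $T$, and extend $\alpha\in\mathbb R^T$ to $\mathcal Y$ by a sufficiently negative constant. The extension has the same top labels and the same surrogate risk at $p$ as $\alpha$, and $A^*(p)$ is the same in both problems. If $M$ is consistent, then so is each of its restrictions, and every $p$ has a Bayes label in its support.*

**Proof.** For $y\in T$, adding labels can only increase the maximum in Eq. (1), and leaves it unchanged if their scores are low enough. This proves the claims about the extension and $A^*(p)$. A minimizer of the restricted problem thus extends to a minimizer of the full problem. If $M$ is consistent, its top labels, which lie in $T$, are Bayes labels of the full problem. ∎

### 1.3 Summary of main results

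- In Section 3.2 we **characterize the margins that are consistent for the 0-1 loss**, and find the best constant in Eq. (2) for each of them. Among margins bounded by one, the best constant is $1/(k-1)$, attained by a unique matrix up to renumbering.
- In Section 3.3 we **characterize the losses that admit a consistent margin**. They are the restrictions of the absolute error, the weighted two-bit Hamming loss, a signed version of the 0-1 loss, and the distance on a hexagon.
- In Section 4 we **remove the dependence on $k$** by predicting with a random threshold. For labels encoded by $n$ bits, the surrogate and the prediction each require at most $n+1$ maximizations of the score.

### 1.4 Related work

The closest work studies the classical choice $M=\ell$. For symmetric losses and $k>2$, Nowak-Vila et al. (2022) show that consistency forces $\ell$ to be a metric in which every three labels have a median. This excludes the 0-1 loss. They also obtain positive results, for a suitable prediction rule, for tree metrics and the two-bit Hamming loss. Fei and Luo (2026) show that the median condition is not sufficient for prediction by the top label, and that paths are the only consistent trees under this rule. We allow $M$ to be arbitrary, so our negative results cover every choice of margins, and our positive results include losses without medians.

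Several consistent hinge losses exist outside the family (1); see Doğan et al. (2016) for a survey of multiclass machines. The loss of Lee et al. (2004) is a sum over labels, with a constraint on the sum of the scores. The adversarial, or max-min margin, loss (Fathony et al., 2016; Duchi et al., 2018; Nowak-Vila et al., 2020) and the restricted max-margin loss (Nowak-Vila et al., 2022) optimize over probability vectors. Ramaswamy et al. (2018) instead keep the Crammer–Singer surrogate and change the task to classification with abstention.

The threshold encoding of labels and the telescoping argument of Theorem 6 have counterparts in the treatment of the immediate threshold and generalized all threshold surrogates by Pedregosa et al. (2017). There the order is given by the task and enforced by constraints on the decision function. Here the scores are unconstrained and the order is created by the margins.

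## 2 Max-margin models

Given a sample $(X_i,Y_i)_{i\le N}$ and a Hilbert space of decision functions, the method associated with $M$ solves

$$
\min_{f,\xi}\ \lambda\|f\|^2+\frac1N\sum_{i=1}^N\xi_i
\quad\text{subject to}\quad f_{Y_i}(X_i)-f_z(X_i)\ge M(Y_i,z)-\xi_i\ \text{ for all } i,z.
$$

All the models in this paper are instances of this quadratic program. They differ only in the constants $M(Y_i,z)$. The following property of these constants will decide consistency.

**Definition 3 (Cyclic margin).** *A margin is cyclic if the labels can be numbered so that, for every $y$ and with indices taken modulo $k$,*

$$
M(y,y+1)>M(y,y+2)>\dots>M(y,y+k-1)>M(y,y)=0. \tag{3}
$$

*Its gap is $\delta(M):=\min\{|M(y,z)-M(y,z')| : y,z,z'\in\mathcal Y,\ z\ne z'\}$.*

Thus the labels are placed on a circle, and each label requires the largest margin over the one that follows it. Table 1 lists the margins that we will use. The residue $(y-z)\bmod k$ is taken in $\{0,\dots,k-1\}$.

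**Table 1.** Examples of margins, for $k\ge3$ and $\varepsilon>0$.

| Model | $M(y,z)$ | Cyclic | Gap |
|---|---|---|---|
| Crammer–Singer | $[\![z\ne y]\!]$ | no | – |
| Modular | $(y-z)\bmod k$ | yes | $1$ |
| Perturbed Crammer–Singer | $[\![z\ne y]\!]+\varepsilon\,((y-z)\bmod k)$ | yes | $\varepsilon$ |
| Ordered (Section 4) | $[\![z>y]\!]$ | no | – |

## 3 Consistency results

We first describe the minimizers of the surrogate risk. We then treat the 0-1 loss, and finally general losses.

### 3.1 Minimizers of the conditional risk

Given $\alpha$, draw an arc $x\to z$ whenever $z$ maximizes $M(x,z)+\alpha_z$. A *cycle of $\alpha$* is a simple directed cycle of this graph, possibly a loop. We use the same letter for a cycle and its set of labels. If $r$ is a top label, comparing $z$ with $r$ gives

$$
x\to z\quad\Longrightarrow\quad 0\le\alpha_r-\alpha_z\le M(x,z)-M(x,r). \tag{4}
$$

The next lemma is a form of transportation duality, which Nowak-Vila et al. (2022) use to compute $A^*$ when $M=\ell$.

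**Lemma 4.** *A vector $\alpha$ is a minimizer at $p$ if and only if $p$ is a convex combination of the distributions $u_C$, where $C$ ranges over the cycles of $\alpha$. Hence $M$ is consistent if and only if, for every $\alpha$ and every cycle $C$ of $\alpha$, all top labels of $\alpha$ are Bayes at $u_C$.*

**Proof.** The subgradients of $A(\cdot,p)$ at $\alpha$ are the vectors $\sum_xp_x\nu_x-p$, where each $\nu_x\in\Delta^k$ is supported on $\{z:x\to z\}$. Zero is a subgradient exactly when the arcs carry a nonnegative flow whose inflow and outflow at each $x$ both equal $p_x$. Nonnegative flows with equal inflow and outflow are precisely the nonnegative combinations of unit flows around cycles. This proves the first claim. The second follows because the set of distributions at which a given label is Bayes is convex. ∎

In a metric space, call three distinct points *aligned* if one of their distances is the sum of the other two, and *equilateral* if the three distances are equal.

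**Lemma 5.** *Suppose that $M$ is consistent with respect to $\ell$.*

*(a) We have $M(x,z)>0$ for $x\ne z$, and $\ell$ is a metric.*

*(b) Every triple of labels is aligned or equilateral.*

*(c) In the restriction to an equilateral triple $T$, some minimizer at $u_T$ has a cycle of length three. Moreover, for $w\in T$ and small $\varepsilon>0$, every minimizer at $(1-\varepsilon)u_T+\varepsilon e_w$ is a minimizer at $u_T$ and has $w$ as its only top label.*

**Proof.** (a) Restrict to $\{x,z\}$ and take $\alpha=0$. If $M(x,z)\le0$, then $\alpha$ is a minimizer at $e_x$, although its top label $z$ is not Bayes. Hence $M(x,z)>0$, and likewise $M(z,x)>0$. It follows that $x\to z\to x$, so $\alpha$ is a minimizer at $(e_x+e_z)/2$. By Lemma 2, both $x$ and $z$ are Bayes there in the full problem. This means that

$$
\ell(z,x)=\ell(x,z)\le\ell(x,w)+\ell(z,w)\quad\text{for all } w.
$$

(b) and (c). Restrict to a triple $T$ that is not aligned. There are numbers $\rho_w>0$ such that $\ell(v,w)=\rho_v+\rho_w$ for distinct $v,w\in T$. Then

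$$
L(w,p)=\sum_{v\in T}p_v\rho_v+\rho_w(1-2p_w).
$$

Since $\sum_w(1-2p_w)=1$, there is exactly one distribution $q$ at which all three labels are Bayes. It is given by $1-2q_w=\rho_w^{-1}/\sum_v\rho_v^{-1}$, and its coordinates are positive.

Let $F$ be the set of minimizers at $q$. Since $A(\cdot,q)$ is convex and piecewise linear, there is $c>0$ such that $A(\alpha,q)-A^*(q)\ge c\operatorname{dist}(\alpha,F)$ for all $\alpha$ (Hoffman, 1952). The function $\psi_M(w,\cdot)$ is Lipschitz. Therefore, for small $\varepsilon>0$, every minimizer at $(1-\varepsilon)q+\varepsilon e_w$ lies in $F$. The only Bayes label at that distribution is $w$, so $w$ is the only top label of such a minimizer.

Choose an element of $F$ and use Lemma 4 to write $q=\sum_C\lambda_Cu_C$ over some of its cycles, with all $\lambda_C>0$. This element is a minimizer at each $u_C$, so $A^*(q)=\sum_C\lambda_CA^*(u_C)$. Consequently every element of $F$ is a minimizer at each of these $u_C$.

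Each of the three labels is a top label of some element of $F$, so all three are Bayes at $u_C$. Hence $u_C=q$. It follows that $C=T$, that $q$ is uniform, and that the $\rho_w$ are equal. This proves both claims. ∎

### 3.2 Surrogates of the 0-1 loss

In this subsection $\ell$ is the 0-1 loss, so that $L(r,p)-L^*(p)=\max_sp_s-p_r$.

**Theorem 6 (Excess risk bound).** *A cyclic margin $M$ satisfies Eq. (2) with $\gamma=\delta(M)$.*

**Proof.** Write $\delta=\delta(M)$. Condition (3) is preserved by rotating the numbering, so we may assume that the top label under consideration is $r=k$. Let $s$ be a Bayes label. There is nothing to prove if $s=k$, so suppose that $s<k$. We lower all scores beyond the threshold $s$:

$$
\alpha'_z:=\alpha_z-\delta\,[\![z>s]\!].
$$

Let $h_x(\alpha):=\max_z\{M(x,z)+\alpha_z\}$. Clearly $h_x(\alpha')\le h_x(\alpha)$ for every $x$. We claim that

$$
h_x(\alpha')\le h_x(\alpha)-\delta\qquad\text{for } s\le x<k.
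$$

We check each term of the maximum.

- If $z>x$, then $z>s$, and the term has been lowered by $\delta$.
- If $z\le x$, then $z$ comes after $k$ in the list (3) for row $x$, so $M(x,z)\le M(x,k)-\delta$. Also $\alpha'_z\le\alpha_k$. The term is thus at most $M(x,k)+\alpha_k-\delta\le h_x(\alpha)-\delta$.

Since $A(\alpha,p)=\sum_xp_x(h_x(\alpha)-\alpha_x)$, we obtain a telescoping sum:

$$
A(\alpha,p)-A^*(p)\ \ge\ A(\alpha,p)-A(\alpha',p)\ \ge\ \delta\sum_{x=s}^{k-1}(p_x-p_{x+1})\ =\ \delta\,(p_s-p_k).\qquad∎
$$

Neither the hypothesis nor the constant can be improved.

**Theorem 7.** *A margin is consistent with respect to the 0-1 loss if and only if it is cyclic. In that case, $\delta(M)$ is the largest constant for which Eq. (2) holds.*

**Proof.** ($\Longleftarrow$) This follows from Theorem 6.

($\Longrightarrow$) Let $M$ be consistent. Its off-diagonal entries are positive by Lemma 5(a), which settles the case $k=2$.

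For $k\ge3$, restrict to any triple $T$. By Lemma 5(c), we can name its labels so that $x\to y\to z\to x$ for some minimizer at $u_T$. Then $3A^*(u_T)=M(x,y)+M(y,z)+M(z,x)$. For an arbitrary $\alpha$, the value $3A(\alpha,u_T)$ is at least this sum, with equality exactly when the same three arcs are present. Put

$$
d_x:=M(x,y)-M(x,z),\quad d_y:=M(y,z)-M(y,x),\quad d_z:=M(z,x)-M(z,y).
$$

The set $F$ of minimizers at $u_T$ is therefore described by

$$
\begin{aligned}
-M(x,y)&\le\alpha_y-\alpha_x\le d_z,\\
-M(y,z)&\le\alpha_z-\alpha_y\le d_x,\\
-M(z,x)&\le\alpha_x-\alpha_z\le d_y.
\end{aligned}\tag{5}
$$

By Lemma 5(c), each label of $T$ is the only top label of some element of $F$. Hence $d_x,d_y,d_z>0$. We have shown that for any distinct labels $a,b,c$, either

$$
M(a,b)>M(a,c),\qquad M(b,c)>M(b,a),\qquad M(c,a)>M(c,b), \tag{6}
$$

or all three strict inequalities are reversed. Call $(a,b,c)$ *positive* in the first case. Positivity is invariant under rotation of the triple, and any one inequality in Eq. (6) implies it.

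Give one label the number $k$, and number the others so that $M(k,1)>\dots>M(k,k-1)$. Then $(i,j,k)$ is positive whenever $i<j<k$. For $i<j<m<k$, the positive triples $(j,m,k)$ and $(i,j,k)$ give

$$
M(j,m)>M(j,k)>M(j,i),
$$

so $(i,j,m)$ is positive too. Thus Eq. (6) holds whenever $a<b<c$. This says that row $y$ decreases along $y+1,\dots,k,1,\dots,y-1$, which is Eq. (3).

*Optimality of the constant.* Suppose that Eq. (2) holds with constant $\gamma$. By Lemma 2 it holds in every restriction. On a pair $\{x,z\}$, the choice $p=e_x$, $\alpha=0$, $r=z$ gives $\gamma\le M(x,z)$.

On a triple named as above, let $p=(1-\varepsilon)u_T+\varepsilon e_y$ with $\varepsilon$ small, and let $\alpha$ be a minimizer at $p$. Then $\alpha\in F$ and $y$ is its only top label, so

$$
0<t:=\alpha_y-\max(\alpha_x,\alpha_z)\le d_z.
$$

Obtain $\alpha'$ by lowering $\alpha_y$ by $t$. The first difference in Eq. (5) decreases but remains nonnegative. The second increases but remains nonpositive, and the third is unchanged. Hence $\alpha'\in F$.

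Both vectors have the arc $y\to z$, so $\psi_M(y,\alpha')=\psi_M(y,\alpha)+t$. Therefore $A(\alpha',p)-A^*(p)=\varepsilon t$. One of $x,z$ is a top label of $\alpha'$, and its excess risk is $\varepsilon$. Thus $\gamma\le t\le d_z$. By rotation, $\gamma\le d_x$ and $\gamma\le d_y$ as well.

Every difference in the definition of $\delta(M)$ arises from a pair or a triple in this way, so $\gamma\le\delta(M)$. ∎

**Corollary 8.** *Let $k\ge3$ and let $\ell$ be the 0-1 loss.*

*(a) The perturbed Crammer–Singer margin is consistent for every $\varepsilon>0$.*

*(b) No symmetric margin is consistent.*

*(c) Among margins with entries at most $1$, the largest constant in Eq. (2) is $1/(k-1)$. Up to renumbering, it is attained only by $M(y,z)=((y-z)\bmod k)/(k-1)$.*

**Proof.** The margin in (a) is cyclic. For (b), adding the inequalities in Eq. (6) contradicts symmetry. For (c), each row of a cyclic margin consists of $k$ numbers in $[0,1]$. Its gap is at most $1/(k-1)$, with equality only if the entries of every row are $0,1/(k-1),\dots,1$. Their positions are then fixed by Eq. (3). ∎

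### 3.3 Extension to other loss functions

We now determine all the tasks for which some choice of margins is consistent.

**Theorem 9.** *A loss function admits a consistent margin if and only if, up to a positive factor and a renaming of the labels, it is the restriction to a finite set of one of the following.*

1. *The **absolute error** $|y-z|$ on $\mathbb R$.*
2. *The **weighted two-bit Hamming loss** $a|y_1-z_1|+b|y_2-z_2|$ on $\{0,1\}^2$, with $a,b>0$.*
3. *The **signed 0-1 loss**: the labels are partitioned into opposite pairs $\{y,\bar y\}$, predicting the opposite label costs $2$, and every other error costs $1$.*
4. *The **hexagonal loss**, that is, the graph distance on the cycle $\mathbb Z/6\mathbb Z$.*

The 0-1 loss belongs to the third family, by keeping one label from each pair. In the last two families every label has an opposite, with $\bar y=y+3$ on the hexagon. The following lemma shows that a large margin between opposites isolates these pairs.

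**Lemma 10.** *Let the labels be partitioned into pairs $\{y,\bar y\}$. Suppose that $0\le M(y,z)\le B$ for $z\ne\bar y$, and that $M(y,\bar y)>2B$. Let $r$ be a top label of $\alpha$, and let $C$ be a cycle of $\alpha$ that is not an opposite pair. Then $C$ contains no opposite pair, and $\bar r\notin C$.*

**Proof.** Normalize $\alpha_r=0$, and call $x$ *high* if $\alpha_x\ge-B$. The label $r$ is high. By Eq. (4), so is the head of any arc $w\to x$ with $w\ne\bar x$. If $x$ is high, then $M(\bar x,x)+\alpha_x>B$, so the only arc leaving $\bar x$ is $\bar x\to x$.

Suppose that $C$ uses an arc $x\to\bar x$. The preceding arc $w\to x$ has $w\ne\bar x$, since $C\ne\{x,\bar x\}$. Then $x$ is high, which forces the next arc to be $\bar x\to x$, a contradiction.

So no arc of $C$ joins opposite labels. All members of $C$ are therefore high, and $C$ cannot contain the opposite of a high label. ∎

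**Proof of Theorem 9.** ($\Longleftarrow$) By Lemma 2 it suffices to treat finite subsets of $\mathbb R$ and the other three families without restriction. In each case we specify $M$ and apply Lemma 4. We fix $\alpha$, a top label $r$ and a cycle $C$, and show that $r$ is Bayes at $u_C$.

**Absolute error.** Take $M=\ell$. This case is known (Nowak-Vila et al., 2022; Fei and Luo, 2026), and we include a short proof. Translate the labels so that $r=0$. Suppose that an arc $x\to z$ of $C$ has $x,z>0$. Eq. (4) gives $z\ge2x$ and $\alpha_0-\alpha_z\le z-2x$. For the preceding arc $w\to x$ we have

$$
|w-z|-|w-x|\le\alpha_x-\alpha_z\le z-2x<z-x.
$$

This forces $w>x$. But then $|w-x|<|w-0|$, contradicting Eq. (4).

Each positive member of $C$ is therefore followed by a nonpositive one, so at most half of $C$ is positive. Symmetrically, at most half is negative. Thus $0$ is a median of $u_C$, and hence a Bayes label.

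**Signed 0-1 loss.** Number the labels arbitrarily. Set $M(y,\bar y)=2k$, and $M(y,z)=(y-z)\bmod k$ otherwise. The conditional risk is $L(z,p)=1-p_z+p_{\bar z}$.

If $C$ is an opposite pair, every label is Bayes at $u_C$. Otherwise Lemma 10 applies with $B=k-1$. All arcs of $C$, and all pairs $(x,r)$ with $x\in C$, then carry the modular margin. Rotate the numbering so that $r=k$. By Eq. (4), each arc $x\to z$ of $C$ with $x\ne k$ has $z>x$. Hence $r\in C$. Since $\bar r\notin C$, we get $L(r,u_C)=1-1/|C|$, which is minimal.

**Weighted two-bit Hamming loss.** The Bayes labels are given by a majority vote on each bit, so they do not depend on $a$ and $b$. For $a=b=1$ this is the signed 0-1 loss with two pairs, and the same margin works.

**Hexagonal loss.** Set

$$
M(y,y\pm1)=1,\quad M(y,y-2)=2,\quad M(y,y+2)=3,\quad M(y,y+3)=7,
$$

and rotate so that $r=0$. If $C$ is an opposite pair, every label is Bayes. Otherwise Lemma 10, with $B=3$, shows that $C$ is contained in one of

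$$
\{0,1,2\},\quad\{0,-1,-2\},\quad\{0,1,-1\},\quad\{0,2,-2\}.
$$

Eq. (4) excludes loops outside $0$, as well as the arcs $2\to1$, $-2\to-1$ and $-2\to2$.

The cycle $0\to1\to2\to0$ is also impossible. Indeed, $1\to2$ gives $\alpha_2=\alpha_0$ by Eq. (4), and then $M(0,2)+\alpha_2>M(0,1)+\alpha_1$. The same argument excludes $0\to-1\to-2\to0$.

The remaining possibilities for $C$ are $\{0\}$, a pair containing $0$, and the sets $\{1,-1\}$, $\{0,1,-1\}$ and $\{0,2,-2\}$. In all but the last, $0$ is Bayes by the triangle inequality. In the last, the total distance to $C$ is $4$ from an even label and $5$ from an odd one, so $0$ is again Bayes.

($\Longrightarrow$) Suppose that a consistent margin exists. By Lemma 5, $\ell$ is a metric in which every triple is aligned or equilateral.

If every triple is aligned, we use a theorem of Menger (1928; see also Richmond and Richmond, 1997). It states that such a metric space either embeds isometrically in $\mathbb R$ or is isometric to $\{0,a\}\times\{0,b\}$ with the $\ell_1$ distance. These are the first two families.

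Otherwise, consider an equilateral triple and scale its side to $2$. Any two of the three distances from a further label to the triple must both equal $2$, have sum $2$, or differ by $2$. The three distances cannot be distinct. If they were, at most one pair would have sum $2$, so they would be $t,t+2,t+4$ with $t>0$, and the outer pair would fail the condition. Two of them are thus both $1$ or both $2$. Up to order, this leaves the types

$$
(1,1,1),\qquad(1,1,3),\qquad(2,2,2),\qquad(2,2,4).
$$

Call a label of the first type a *center* of the triple. No equilateral triple has a center. Under the uniform distribution on the triple, a center would have risk $1$ and the three vertices risk $4/3$, contrary to Lemma 2. We distinguish two cases.

*Case 1: some equilateral triple $\{a,b,c\}$ has a label $x$ of type $(1,1,3)$.* Say $\ell(x,c)=3$. Suppose that a label $w$ has type $(2,2,2)$ or $(2,2,4)$. It is at distance $2$ from $a$ or $b$, which gives $\ell(x,w)\in\{1,3\}$. The triple $\{x,w,c\}$ gives $\ell(x,w)\in\{1,5,7\}$. Hence $\ell(x,w)=1$. The triangle inequality now forces $\ell(w,a)=\ell(w,b)=2$, making $x$ a center of $\{a,b,w\}$, which is impossible.

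So every label outside $\{a,b,c\}$ has type $(1,1,3)$. Two such labels cannot have the same far vertex, since their distance would lie in both $\{1,2\}$ and $\{3,6\}$. If their far vertices differ, their distance lies in $\{1,2\}\cap\{2,4\}$ and equals $2$. Placing $a,b,c$ at $0,2,4$, and each other label opposite its far vertex, embeds $\ell$ in the hexagon.

*Case 2: no equilateral triple, scaled to side $2$, has a label of type $(1,1,3)$.* Fix a scale at which one equilateral triple has side $2$. Every label then belongs to an equilateral triple of side $2$, so all nonzero distances are $2$ or $4$.

Suppose that $\ell(x,w)=\ell(x,w')=4$ with $w\ne w'$. The triple $\{x,w,w'\}$ cannot be aligned, so it is equilateral. Take an equilateral triple $\{x,b,c\}$ of side $2$. Both $w$ and $w'$ have type $(2,2,4)$ with respect to it, so $b$ is a center of $\{x,w,w'\}$, which is impossible. The pairs at distance $4$ are therefore disjoint, and $\ell/2$ is a restriction of the signed 0-1 loss. ∎

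## 4 Threshold-based prediction and structured outputs

We return to the 0-1 loss. By Corollary 8(c), bounded margins and prediction by the top label necessarily lose a factor $k-1$. This is a serious loss when $k$ is exponentially large. A different prediction rule avoids it.

Consider the ordered margin $M(y,z)=[\![z>y]\!]$. With the convention that an empty maximum is $-\infty$, its surrogate is

$$
\psi_{\mathrm{ord}}(y,\alpha)=\max\Big\{\max_z\alpha_z,\ 1+\max_{z>y}\alpha_z\Big\}-\alpha_y.
$$

Adding $\theta_y-\theta_z$ to a margin only translates the scores: it replaces $\psi_M(y,\alpha)$ by $\psi_M(y,\alpha-\theta)$. If $0\le\theta_1<\dots<\theta_k<1$, the margin $[\![z>y]\!]+\theta_y-\theta_z$ is cyclic. For $\theta_z=(z-1)/k$ it is the modular margin divided by $k$. Thus $\psi_{\mathrm{ord}}$ is a translate of a surrogate covered by Theorem 6.

Let $U$ be uniform on $(0,1)$. We predict the last label whose score exceeds a random threshold:

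$$
\operatorname{pred}_U(\alpha):=\max\Big\{z:\ \alpha_z>\max_{w}\alpha_w-U\Big\}.
$$

**Theorem 11.** *For the ordered margin and the 0-1 loss,*

$$
\mathbb P\big(\operatorname{pred}_U(\alpha)\ne y\big)=\min\{1,\psi_{\mathrm{ord}}(y,\alpha)\}\qquad\text{and}\qquad A^*(p)=L^*(p)
$$

*for all $y$, $\alpha$ and $p$. Consequently,*

$$
\mathbb E_U\,L(\operatorname{pred}_U(\alpha),p)-L^*(p)\le A(\alpha,p)-A^*(p).
$$

*Conversely, any margin with $A^*=L^*$ has the form $[\![z>y]\!]+\theta_y-\theta_z$ for some numbering of the labels and some $\theta\in\mathbb R^k$.*

**Proof.** Put $m=\max_z\alpha_z$ and $m_y=\max_{z>y}\alpha_z$. The threshold $m-U$ is uniform on $(m-1,m)$, and the prediction is $y$ exactly when $m_y\le m-U<\alpha_y$. This event has probability

$$
\big(\alpha_y-\max\{m_y,m-1\}\big)_+=\big(1-\psi_{\mathrm{ord}}(y,\alpha)\big)_+,
$$

which proves the first identity. It follows that

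$$
L^*(p)\le\mathbb E_U\,L(\operatorname{pred}_U(\alpha),p)\le A(\alpha,p).
$$

The threshold vector $\alpha_z=-[\![z>s]\!]$ has $\psi_{\mathrm{ord}}(y,\alpha)=[\![y\ne s]\!]$. Taking $s$ to be a Bayes label gives $A^*(p)=L^*(p)$, and the bound follows.

For the converse, Lemma 2 and linear programming duality for the assignment problem give

$$
|T|\,A^*(u_T)=\max_\sigma\sum_{x\in T}M(x,\sigma(x)),
$$

where $\sigma$ ranges over the permutations of $T$. If $A^*=L^*$, this maximum is $|T|-1$. For pairs we obtain $M(y,z)+M(z,y)=1$. On a triple, the identity then has value $0$, each transposition has value $1$, and the two cyclic permutations have values summing to $3$. These two values must be $1$ and $2$.

Add a term $\theta_y-\theta_z$ to $M$ so that $M(1,z)=1$ for all $z\ne1$. This does not change the value of any permutation. We now have $M(z,1)=0$, and the cyclic permutation $(1\ y\ z)$ shows that $M(y,z)\in\{0,1\}$ for all remaining pairs. Thus $M$ is the adjacency matrix of a tournament. A directed triangle would have value $3$, so there is none, and the tournament is a total order. ∎

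In the terminology of Finocchiaro et al. (2019), $\psi_{\mathrm{ord}}$ embeds the 0-1 loss. The dual form of $A^*=L^*$ says that the largest value of $\mathbb P(Y'>Y)$, over pairs with both marginals equal to $p$, is $1-\max_yp_y$. That identity is an instance of classical coupling bounds (Makarov, 1981; Rüschendorf, 1982). Randomized prediction has also been used before to remove dimension factors from excess risk bounds, for example by Cao et al. (2025). The contribution of Theorem 11 is to obtain these properties from a single maximum over labels.

**Structured outputs.** Let $\mathcal Y\subseteq\{0,1\}^n$ be ordered lexicographically, and suppose that the score can be maximized over the labels with a given prefix. This takes polynomial time for linear scores on matchings or spanning trees.

The set $\{z:z>y\}$ is the union, over the positions $i$ with $y_i=0$, of the labels with prefix $(y_1,\dots,y_{i-1},1)$. Hence $\psi_{\mathrm{ord}}$ and a subgradient are computed exactly with at most $n+1$ maximizations. The prediction also takes $n+1$ maximizations. The first fixes the threshold. Each bit in turn is then set to $1$ if some completion of the resulting prefix exceeds the threshold, and to $0$ otherwise.

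For comparison, the adversarial surrogate of the 0-1 loss (Fathony et al., 2016) is

$$
\max_{\emptyset\ne S\subseteq\mathcal Y}\frac{|S|-1+\sum_{z\in S}\alpha_z}{|S|}-\alpha_y.
$$

Let the labels be permutations, and let $-\alpha_z$ count the pairs of $z$ that are not edges of a given bipartite graph. If the graph has $m\ge1$ perfect matchings and $y$ is one of them, this surrogate equals $1-1/m$. Evaluating it exactly is therefore #P-hard (Valiant, 1979), although this does not rule out approximation.

**Additive scores.** Let $\mathcal Y$ be a product of alphabets of sizes $k_j$, and allow only scores of the form $\alpha_z=\sum_j\alpha^j_{z_j}$. With the margin $\sum_j((y_j-z_j)\bmod k_j)$, the surrogate is a sum of modular surrogates, and the top labels are found coordinate by coordinate. Summing Theorem 6 over $j$ bounds the excess Hamming risk by the excess surrogate risk within this class of scores, for any alphabet sizes. This is compatible with Theorem 9, in which the scores are unrestricted.

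## 5 Example: three classes without a majority

Let $p=(0.40,\,0.35,\,0.25)$. We can write

$$
p=0.3\,u_{\{1,2\}}+0.1\,u_{\{1,3\}}+0.6\,u_{\{1,2,3\}}.
$$

For the Crammer–Singer margin, all three sets are cycles of $\alpha=0$. By Lemma 4 the zero vector is a minimizer, and it does not identify the Bayes label.

The perturbed margin has $M(y,y+1)=1+2\varepsilon$ and $M(y,y-1)=1+\varepsilon$. The vector $\alpha=(0,-2\varepsilon,-\varepsilon)$ then has the arcs

$$
1\to2,\qquad1\to3,\qquad2\to1,\qquad2\to3,\qquad3\to1.
$$

The same three sets are cycles, so $\alpha$ is a minimizer, and its only top label is the Bayes label $1$. Its surrogate losses are $(1,\,1+3\varepsilon,\,1+3\varepsilon)$, an affine function of the 0-1 losses of that label. Every cycle passes through the top label, so no mixture of cycles can give another label more mass.

## 6 Conclusions

The Crammer–Singer machine can be made consistent without giving up its maximum over labels or its prediction rule. The margins that achieve this are exactly those that arrange the labels on a circle, and their gap is the optimal constant in the excess risk bound (Theorems 6 and 7). A change of margins can yield consistency for four families of losses and for no others (Theorem 9). For the 0-1 loss, a random threshold gives a bound independent of the number of labels (Theorem 11).

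The two classifications concern additive margins, unrestricted scores and prediction by the top label. They do not cover slack rescaling or arbitrary prediction rules. All our statistical results are at the population level, where the choice of cyclic order is immaterial. We have not studied how this choice affects performance with a finite sample or a restricted model.
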